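# Trace Estimation with the Fewest Random Bits via Tournaments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many random bits are needed to estimate the trace of an implicit positive semidefinite matrix $\mathbf A\in\mathbb R^{n\times n}$ with $m$ matrix–vector queries, relative error $\varepsilon$ and failure probability $\delta$. The answer depends on whether the queries may be adaptive. For non-adaptive queries, arbitrary post-processing and $C\varepsilon^{-2}\ln(1/\delta)\le m\le n/2$, it is
$$\log_2\frac{n}{m\delta}+2\log_2\frac1\varepsilon,$$
up to an additive $\log_2\log_2 m+O(1)$. A second round of queries removes the dependence on $\varepsilon$. For $Cn^{3/4}/\varepsilon\le m\le n/2$ and $\delta\ge e^{-1/\varepsilon^2}$, the answer for adaptive estimators is $\log_2\frac{n}{m\delta}\pm O(1)$. In particular, with $n/2$ queries and error of order $n^{-1/4}$, two rounds need $O(1)$ random bits, while one round needs $(\frac12-o(1))\log_2 n$. Our estimator uses its first round to select a sketch from a fixed list, by a rule based on a tournament. The same methods apply to classical samplers. Every non-adaptive sampler, averaging or not, incurs the entropy loss of an extractor, whereas a two-round sampler with enough queries incurs only that of a disperser.

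## 1 Introduction

Many large matrices can be accessed only through products $\mathbf x\mapsto\mathbf A\mathbf x$. The standard way to approximate the trace of such a matrix is the estimator of Girard and Hutchinson [1, 2],
$$H_m(\mathbf A)=\frac1m\sum_{i=1}^m \mathbf z_i^\top\mathbf A\mathbf z_i ,$$
where the $\mathbf z_i\in\mathbb R^n$ have independent random signs as entries. For positive semidefinite (PSD) $\mathbf A$, it achieves relative error $\varepsilon$ with probability $1-\delta$ using $m=O(\varepsilon^{-2}\ln(1/\delta))$ queries [3, 4]. It consumes $mn$ random bits.

For $n=d^p$, Kronecker-structured queries reduce the number of bits to $O(mpd)$, but their variance can be exponential in $p$ [5]. Khan, Pratap and Sharma [6] obtain variance polynomial in $p$ from $O(p(d+m)\log m)$ bits. Their estimator is $\operatorname{tr}(\mathbf\Pi\mathbf A\mathbf\Pi^\top)$, where $\mathbf\Pi$ is the Recursive TensorSketch of Ahle et al. [7].

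All of these estimators fix their queries before seeing any answer. This looks harmless: when randomness is free, the query bound of the adaptive algorithm Hutch++ is also attained non-adaptively [8, 9]. We ask whether it remains harmless when random bits are counted. The question calls for sharp bounds, because one additional bit turns out to be worth a factor of two in queries.

***Problem Statement:*** *For a given number of queries, find the least number of random bits that any trace estimator can use, and decide whether the answers to earlier queries can take the place of random bits.*

**Our Contribution:**

- We give a two-round estimator with $\log_2\frac{n}{m\delta}+O(1)$ random bits, for $m\ge Cn^{3/4}/\varepsilon$ and $\delta\ge e^{-1/\varepsilon^2}$ (Theorem 6). This count is independent of $\varepsilon$. It is optimal up to an additive constant for any number of rounds (Theorem 7).
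- We prove that every non-adaptive estimator needs $2\log_2\frac1\varepsilon-\log_2\log_2\frac m\varepsilon-O(1)$ further bits, however it processes its answers (Theorem 8). Once $m\ge C\varepsilon^{-2}\ln(1/\delta)$, this is tight apart from the doubly logarithmic term. With a suitable budget of random bits, two rounds therefore need $O(n^{5/6}\log n)$ queries where one round needs more than $n/2$ (Corollary 10).
- For samplers, which estimate the mean of $\mathbf x\in[0,1]^n$ by reading $m$ entries, we obtain both counts up to an additive constant (Theorem 11). The excess over $\log_2\frac n{m\delta}$ is $2\log_2\frac1\varepsilon$ for non-adaptive samplers. It is $\log_2\log_2\frac1\varepsilon$ for adaptive samplers with $m\ge n^{2/3}\operatorname{poly}(1/\varepsilon)$.

The idea of the two-round estimator is as follows. The first round reveals too little of $\mathbf A$ to certify that any sketch is accurate. It does produce a short list of suspect sketches, and an inaccurate sketch appears on the lists of almost all seeds. We place a tournament on the sketches and let each seed select a sketch that beats all of its suspects. Two seeds then cannot suspect each other's selections, and this forces almost all selections to be accurate.

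Our bounds concern queries and random bits only. As with optimal extractors, the estimators use fixed data whose existence is shown by the probabilistic method. We make no claim about their running time.

## 2 Related Work

| Estimator | Random bits | Queries |
|---|---|---|
| Hutchinson [2, 4] | $mn$ | $O(\varepsilon^{-2}\ln\frac1\delta)$ |
| Kronecker–Hutchinson [5] | $O(mpd)$ | $O(3^p/(\varepsilon^2\delta))$ |
| Recursive TensorSketch [6] | $O(p(d+m)\log m)$ | $O(p/(\varepsilon^2\delta))$ |
| Limited independence and medians [10, 11] | $O(\log\frac n\delta)$ | $O(\varepsilon^{-2}\ln\frac1\delta)$ |
| Best non-adaptive [this paper] | $\log_2\frac n{m\varepsilon^2\delta}\pm O(\log\log m)$ | any $m\ge C\varepsilon^{-2}\ln\frac1\delta$ |
| Best adaptive [this paper] | $\log_2\frac n{m\delta}\pm O(1)$ | any $m\ge Cn^{3/4}/\varepsilon$ |

*Table 1: Trace estimators for PSD matrices of order $n=d^p$, with $m\le n/2$. The last two rows are both upper and lower bounds. The last row assumes $\delta\ge e^{-1/\varepsilon^2}$.*

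Avron and Toledo [3] compared several trace estimators by the number of random bits they use. Standard tools bring this number down to $O(\log(n/\delta))$: four-wise independent signs preserve the variance of $H_m$ [10], and a median along an expander walk raises the confidence [11]. A bound of this form does not determine the trade-off between bits and queries. Hutch++ [8] uses $O(\varepsilon^{-1}\sqrt{\ln(1/\delta)}+\ln(1/\delta))$ queries, and Jiang et al. [9] proved the same bound for a non-adaptive variant. Our non-adaptive lower bound covers such nonlinear estimators too.

The closest earlier results concern samplers; see [12] for a survey and [13] for recent constructions. Canetti, Even and Goldreich [14] proved that every sampler needs $\log_2\frac n{m\delta}-O(1)$ bits, and Theorem 7 adapts their argument. Samplers that output the average of non-adaptive samples are essentially equivalent to extractors [15]. Radhakrishnan and Ta-Shma [16] showed that the optimal entropy loss is $2\log_2\frac1\varepsilon\pm O(1)$ for extractors and $\log_2\log_2\frac1\varepsilon\pm O(1)$ for dispersers. Their extractor bound does not cover other output rules or adaptive queries. We show that it extends to the former and fails for the latter. To our knowledge, neither fact was known.

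Several of our tools are borrowed. Lemma 2 is a block version of the erasure-robust frames of Fickus and Mixon [17], and is related to the uncertainty relations of Fawzi, Hayden and Sen [18]. The non-adaptive upper bound is a routine consequence of it. The tournaments are due to Erdős [19], and our use of them is in the spirit of hat-guessing games [20]. Lemma 9 uses the barrier method of Batson, Spielman and Srivastava [21], with the higher-power potential of [22, 23]. Reis and Rothvoss [24] used a related random process to study signings of small operator norm.

## 3 Background

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $[R]=\{1,\dots,R\}$. The letters $c$ and $C$ denote positive absolute constants that may change between statements. The constants $c_0$ and $C_0$ are fixed. Throughout,
$$0<\varepsilon\le\tfrac12,\qquad 0<\delta\le\tfrac13,\qquad 1\le m\le n/2 .$$

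**Definition 1 (Estimator).** An *estimator with $R$ seeds and $m$ queries* is a list of $R$ deterministic procedures. Each makes at most $m$ queries $\mathbf x\mapsto\mathbf A\mathbf x$ and outputs a real number. A seed *fails* on $\mathbf A$ if its output differs from $\operatorname{tr}\mathbf A$ by more than $\varepsilon\operatorname{tr}\mathbf A$. The list is an *$(\varepsilon,\delta)$-estimator* if at most $\delta R$ seeds fail on each PSD matrix $\mathbf A\in\mathbb R^{n\times n}$. It is *non-adaptive* if the queries depend only on the seed.

An algorithm with $r$ random bits is an estimator with $2^r$ seeds. Our lower bounds hold for every $R$, and in our constructions $R$ is a power of two.

**Lemma 1 (Gaussian sums).** *Let $\mathbf y_1,\dots,\mathbf y_N$ be independent standard Gaussian vectors in $\mathbb R^n$, and let $\mathbf W_1,\dots,\mathbf W_N$ be fixed $n\times n$ matrices of norm at most $2$. For $0<\eta\le1$,*
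$$\Pr\Big[\Big\|\frac1N\sum_{i=1}^N\mathbf W_i(\mathbf y_i\mathbf y_i^\top-\mathbf I)\Big\|>\eta\Big]\le2\exp(5n-c_0N\eta^2).$$

*Proof.* For unit vectors $\mathbf u,\mathbf v$, the variable $\mathbf u^\top\mathbf W_i(\mathbf y_i\mathbf y_i^\top-\mathbf I)\mathbf v$ is a centered product of two Gaussians of bounded variance. Its subexponential norm is therefore $O(1)$. By Bernstein's inequality [25, Section 2.8], the average of these variables exceeds $\eta/2$ in absolute value with probability at most $2e^{-c_0N\eta^2}$. The operator norm is at most twice the maximum over pairs from a $\frac14$-net of size at most $9^n$ [25, Section 4.4]. There are at most $81^n\le e^{5n}$ pairs. ∎

**Lemma 2 (Robust frames).** *Let $0<\eta\le1$, and let $b$ and $j\le R$ be positive integers with $jb\eta^2\ge C_0n$ and $b\eta^2\ge C_0\ln(eR/j)$. There are $\mathbf X_1,\dots,\mathbf X_R\in\mathbb R^{n\times b}$ such that the matrices*
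$$\mathbf M_t=\frac1b\mathbf X_t\mathbf X_t^\top,\qquad \mathbf F_T=\frac1j\sum_{t\in T}\mathbf M_t$$
*satisfy $\|\mathbf F_T-\mathbf I\|\le\eta$ for every $j$-element set $T\subseteq[R]$. Consequently, for every PSD $\mathbf A$, fewer than $2j$ indices $t$ have $|\operatorname{tr}(\mathbf A\mathbf M_t)-\operatorname{tr}\mathbf A|>\eta\operatorname{tr}\mathbf A$.*

*Proof.* Take independent standard Gaussian entries. Apply Lemma 1 with $N=jb$ to each of the at most $(eR/j)^j$ sets $T$. For large $C_0$, the total failure probability is below one.

If $j$ indices had $\operatorname{tr}(\mathbf A\mathbf M_t)>(1+\eta)\operatorname{tr}\mathbf A$, averaging over them would contradict $\mathbf F_T\preceq(1+\eta)\mathbf I$. The same argument applies to underestimates. ∎

In a *tournament*, exactly one of any two distinct vertices beats the other, and no vertex beats itself.

**Lemma 3 (Erdős [19]).** *For every $k\ge1$ there is a tournament on $K=16^k$ vertices in which, for every set of at most $k$ vertices, some vertex beats all of them.*

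*Proof.* A uniformly random tournament fails with probability at most $K^k(1-2^{-k})^{K-k}\le\exp(3k^2-8^k+1)<1$. ∎

## 4 Trace Estimation with Two Rounds

Lemma 4 gives the selection rule, and Lemma 5 constructs the sketches from which a seed selects. Definition 2 combines them into an estimator. Theorem 6 analyzes this estimator, and Theorem 7 gives the matching lower bound.

**Lemma 4 (Selection by a tournament).** *Suppose that each seed $t$ in some finite set holds a list $L_t$ of vertices of a tournament, and selects a vertex $o_t$ that beats every member of $L_t$. Let $\mathcal B$ be a set of vertices, each of which is missing from fewer than $j$ lists. Then fewer than $2j$ seeds select a vertex of $\mathcal B$.*

*Proof.* Suppose that $f\ge1$ seeds select a vertex of $\mathcal B$. We count the ordered pairs $(s,t)$ of distinct such seeds with $o_s\notin L_t$.

If $o_s\in L_t$ and $o_t\in L_s$, then $o_s$ and $o_t$ beat each other, which is impossible. So the count is at least $f(f-1)/2$. Each $o_s$ is missing from at most $j-1$ lists, so the count is at most $f(j-1)$. Hence $f\le2j-1$. ∎

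For the construction, assume that
$$m\ge Cn^{3/4}/\varepsilon\qquad\text{and}\qquad\ln(1/\delta)\le\varepsilon^{-2},\tag{1}$$
with $C$ sufficiently large. Set
$$b=\Big\lfloor\frac m2\Big\rfloor,\qquad j=\Big\lceil\frac{4C_0n}{b}\Big\rceil,\qquad \eta=\frac{\varepsilon}{4\sqrt j},\qquad k=\Big\lceil\frac{12n}{c_0b\eta^2}\Big\rceil,\qquad K=16^k .$$
Let $R$ be the power of two in $[4j/\delta,\,8j/\delta)$.

Since $m\le n$, condition (1) gives $n^{1/4}\ge1/\varepsilon$, and so $m\ge C\varepsilon^{-4}\ge C\ln(1/\delta)$. Lemma 2 therefore applies with accuracy $\frac12$. Fix the resulting matrices $\mathbf X_t$. Since $\mathbf M_t\preceq j\mathbf F_T$ for $t\in T$, they satisfy
$$\|\mathbf F_T^{-1}\|\le2,\qquad\|\mathbf M_t\|\le\tfrac32j .\tag{2}$$
Below, $T$ and $T_i$ range over the $j$-element subsets of $[R]$. Fix also a tournament on $[K]$ as in Lemma 3.

**Lemma 5 (Candidate sketches).** *There are $\mathbf Y_1,\dots,\mathbf Y_K\in\mathbb R^{n\times b}$ such that the matrices $\mathbf E_o=\frac1b\mathbf Y_o\mathbf Y_o^\top-\mathbf I$ satisfy*
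$$\Big\|\frac1k\sum_{i=1}^k\omega_i\mathbf F_{T_i}^{-1}\mathbf E_{o_i}\Big\|\le\eta\tag{3}$$
*for all distinct $o_1,\dots,o_k\in[K]$, all $T_1,\dots,T_k$, and all signs $\omega_1,\dots,\omega_k$.*

*Proof.* Take independent standard Gaussian entries. For one choice of the $o_i,T_i,\omega_i$, Lemma 1 applies with $N=kb$. As $c_0kb\eta^2\ge12n$, inequality (3) fails with probability at most
$$2\exp(5n-c_0kb\eta^2)\le2e^{-n}\exp(-c_0kb\eta^2/2).$$
There are at most $\big(2K\binom Rj\big)^k$ choices. Since $2e^{-n}<1$, it suffices to show that
$$\ln\Big(2K\binom Rj\Big)\le\frac{c_0b\eta^2}{2}.\tag{4}$$
Our parameters satisfy
$$j=\Theta\Big(\frac nm\Big),\qquad b\eta^2=\Theta\Big(\frac{\varepsilon^2m^2}{n}\Big),\qquad k=\Theta\Big(\frac{n^2}{\varepsilon^2m^2}\Big).$$
The left side of (4) is $O(k+j\ln(1/\delta))$. This is $O(k)$, because $\ln(1/\delta)\le\varepsilon^{-2}$. Finally, $b\eta^2/k=\Theta(\varepsilon^4m^4/n^3)$, which exceeds any given constant when $C$ in (1) is large enough. ∎

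**Definition 2 (Tournament trace estimator).** On seed $t\in[R]$, proceed as follows.

1. Query the columns of $\mathbf X_t$. This determines $\mathbf A\mathbf M_t$ and $a_t=\operatorname{tr}(\mathbf A\mathbf M_t)$.
2. Form the list of suspects
$$L_t=\Big\{o\in[K]:\ \big|\operatorname{tr}(\mathbf F_T^{-1}\mathbf E_o\mathbf A\mathbf M_t)\big|>\tfrac\varepsilon2a_t\ \text{ for some }T\Big\}.$$
3. If $|L_t|\le k$, let $o_t$ be the first vertex that beats all of $L_t$. Otherwise let $o_t=1$.
4. Query the columns of $\mathbf Y_{o_t}$, and output $\frac1b\operatorname{tr}(\mathbf Y_{o_t}^\top\mathbf A\mathbf Y_{o_t})$.

The output has the usual form $\operatorname{tr}(\mathbf\Pi\mathbf A\mathbf\Pi^\top)$. The first round serves only to choose $\mathbf\Pi$.

**Theorem 6 (Guarantee of the tournament estimator).** *Under condition (1), Definition 2 gives an $(\varepsilon,\delta)$-estimator that makes at most $m$ queries in two rounds and uses $\log_2\frac n{m\delta}+O(1)$ random bits.*

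*Proof.* The estimator makes $2b\le m$ queries, and $R=O(n/(m\delta))$. To bound the number of failures, we set aside a few seeds and check the hypotheses of Lemma 4 for the rest.

Fix a PSD matrix $\mathbf A$. If $\mathbf A=\mathbf 0$, every seed is correct, so assume $\operatorname{tr}\mathbf A>0$. Call a seed $t$ *typical* if
$$\tfrac12\operatorname{tr}\mathbf A\le a_t\le\tfrac32\operatorname{tr}\mathbf A .$$
By Lemma 2, fewer than $2j$ seeds are not typical.

**Typical seeds have short lists.** Let $t$ be typical. By (2),
$$\|\mathbf A\mathbf M_t\|_*\le\|\mathbf A^{1/2}\|_F\,\|\mathbf A^{1/2}\mathbf M_t\|_F=\sqrt{\operatorname{tr}\mathbf A\cdot\operatorname{tr}(\mathbf A\mathbf M_t^2)}\le\sqrt{2a_t\cdot\tfrac32ja_t}=\sqrt{3j}\,a_t .$$
Suppose that $L_t$ contains distinct vertices $o_1,\dots,o_k$. Choose a witnessing set $T_i$ for each, and let $\omega_i$ be the sign of the corresponding trace. Then (3) gives
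$$\frac\varepsilon2a_t<\operatorname{tr}\Big(\frac1k\sum_{i=1}^k\omega_i\mathbf F_{T_i}^{-1}\mathbf E_{o_i}\mathbf A\mathbf M_t\Big)\le\eta\|\mathbf A\mathbf M_t\|_*\le\frac{\sqrt3}4\varepsilon a_t .$$
This is a contradiction. Hence $|L_t|<k$, and $o_t$ beats every member of $L_t$.

**Inaccurate sketches are widely suspected.** The error of sketch $o$ is $\operatorname{tr}(\mathbf E_o\mathbf A)$. Let
$$\mathcal B=\{o:\ |\operatorname{tr}(\mathbf E_o\mathbf A)|>\varepsilon\operatorname{tr}\mathbf A\}.$$
Suppose that a vertex $o$ is missing from the lists of $j$ typical seeds, and let $T$ be the set of these seeds. By cyclicity of the trace,
$$\operatorname{tr}(\mathbf E_o\mathbf A)=\operatorname{tr}(\mathbf F_T^{-1}\mathbf E_o\mathbf A\mathbf F_T)=\frac1j\sum_{t\in T}\operatorname{tr}(\mathbf F_T^{-1}\mathbf E_o\mathbf A\mathbf M_t).$$
Each trace in the sum has absolute value at most $\frac\varepsilon2a_t\le\frac34\varepsilon\operatorname{tr}\mathbf A$. Thus $o\notin\mathcal B$.

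**Counting the failures.** By Lemma 4, fewer than $2j$ typical seeds select a vertex of $\mathcal B$. Together with the seeds that are not typical, fewer than $4j\le\delta R$ seeds fail. ∎

**Theorem 7 (Lower bound for all estimators).** *Every $(\varepsilon,\delta)$-estimator with $R$ seeds and $m$ queries satisfies $\delta R\ge n/(2m)\ge1$.*

*Proof.* Let $f=\lfloor\delta R\rfloor+1$. On the zero matrix, at least $R-\lfloor\delta R\rfloor\ge f$ seeds output $0$. Choose $f$ of them.

If $fm<n$, some unit vector $\mathbf u$ is orthogonal to all the queries that they make on the zero matrix. On $\mathbf u\mathbf u^\top$ they receive the same answers, so all $f>\delta R$ of them fail. Hence $f\ge n/m$, and $\delta R\ge n/m-1\ge n/(2m)$. ∎

## 5 Trace Estimation with One Round

Theorem 8 shows that the second round is necessary. Its lower bound uses a family of PSD matrices indexed by signs, in which seed $s$ cannot distinguish a change of the $s$-th sign from a shift by a multiple of the identity. Lemma 9 shows that this family is large. Corollary 10 records the resulting separations.

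**Theorem 8 (Randomness of non-adaptive estimators).** *Every non-adaptive $(\varepsilon,\delta)$-estimator with $R$ seeds and $m$ queries satisfies*
$$R\ge\frac{c\,n}{m\,\varepsilon^2\,\delta\,\log_2(m/\varepsilon)}.$$
*If $m\ge C\varepsilon^{-2}\ln(1/\delta)$, there is one with $R\le Cn/(m\varepsilon^2\delta)$.*

Matrix concentration would give the lower bound with $\log n$ in place of $\log(m/\varepsilon)$. The next lemma avoids this loss, which matters when $n=d^p$.

**Lemma 9 (Many signings are positive semidefinite).** *Let $\mathbf P_1,\dots,\mathbf P_R$ be nonzero orthogonal projections on $\mathbb R^n$. Let $q\ge1$ be an integer, $0<\sigma\le\frac1{12}$, and $\tau=2(q+1)\sigma^2$. Then the set*
$$\mathcal U=\Big\{\xi\in\{\pm1\}^R:\ \mathbf I+\sum_{s=1}^R(\tau+\sigma\xi_s)\mathbf P_s\succeq\mathbf 0\Big\}$$
*satisfies $\log_2|\mathcal U|\ge R-n/(\sigma2^q)$.*

*Proof.* We choose the signs one at a time, and track the potential $\operatorname{tr}\mathbf B^{-q}$ of the partial sum $\mathbf B$. At each step, either a fair coin does not increase the potential on average, or the sign $+1$ decreases it substantially.

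**One step.** Let $\mathbf B\succ\mathbf 0$, and let $\mathbf P=\mathbf V\mathbf V^\top$ with $\mathbf V^\top\mathbf V=\mathbf I$. Put $\gamma=\|\mathbf V^\top\mathbf B^{-1}\mathbf V\|$. For $z>-1/\gamma$, the matrix $\mathbf B+z\mathbf P$ is positive definite. Let $\mathbf G_z$ be its inverse, and let $\varphi(z)=\operatorname{tr}\mathbf G_z^q$. The Woodbury identity gives $\mathbf V^\top\mathbf G_z\mathbf V=((\mathbf V^\top\mathbf B^{-1}\mathbf V)^{-1}+z\mathbf I)^{-1}$, so
$$\|\mathbf V^\top\mathbf G_z\mathbf V\|=\frac1{\gamma^{-1}+z}.\tag{5}$$
Differentiating,
$$\varphi'(z)=-q\operatorname{tr}(\mathbf G_z^{q+1}\mathbf P),\qquad\varphi''(z)=q\sum_{a=1}^{q+1}\operatorname{tr}(\mathbf G_z^a\mathbf P\mathbf G_z^{q+2-a}\mathbf P).$$
Thus $\varphi$ is decreasing and convex. For $x,y>0$ and $1\le a\le q+1$, we have
$$x^ay^{q+2-a}+x^{q+2-a}y^a\le xy^{q+1}+x^{q+1}y .$$
Expanding in an eigenbasis of $\mathbf G_z$ therefore shows that each trace in $\varphi''$ is at most
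$$\operatorname{tr}(\mathbf G_z\mathbf P\mathbf G_z^{q+1}\mathbf P)\le\|\mathbf V^\top\mathbf G_z\mathbf V\|\operatorname{tr}(\mathbf G_z^{q+1}\mathbf P).$$
With (5), this yields
$$\varphi''(z)\le\frac{q+1}{\gamma^{-1}+z}\,|\varphi'(z)|.\tag{6}$$

**Light steps ($\gamma\le3$).** Put $\lambda=4(q+1)$. For $z\ge-\frac1{12}$, inequality (6) gives $\varphi''\le\lambda|\varphi'|$, so $e^{\lambda z}|\varphi'(z)|$ is nondecreasing. Integrating from $0$, for either sign of $z$,
$$\varphi(z)-\varphi(0)\le|\varphi'(0)|\,\frac{e^{-\lambda z}-1}{\lambda}.$$
Since $\tau=\lambda\sigma^2/2$, we have $e^{-\lambda\tau}\cosh(\lambda\sigma)\le1$. Therefore
$$\tfrac12\varphi(\tau+\sigma)+\tfrac12\varphi(\tau-\sigma)\le\varphi(0).\tag{7}$$

**Heavy steps ($\gamma>3$).** By (5), some unit vector $\mathbf v$ in the range of $\mathbf P$ has $\mathbf v^\top\mathbf G_\sigma\mathbf v\ge2$. Jensen's inequality gives $|\varphi'(\sigma)|\ge\mathbf v^\top\mathbf G_\sigma^{q+1}\mathbf v\ge2^q$. As $\varphi$ is convex and decreasing,
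$$\varphi(\tau+\sigma)\le\varphi(\sigma)\le\varphi(0)-\sigma2^q.\tag{8}$$

**The process.** Let $\mathbf B_0=\mathbf I$ and $\mathbf B_s=\mathbf B_{s-1}+(\tau+\sigma\xi_s)\mathbf P_s$. Choose $\xi_s$ by a fair coin if the step $(\mathbf B_{s-1},\mathbf P_s)$ is light, and set $\xi_s=+1$ if it is heavy. Every $\mathbf B_s$ is positive definite, so $\xi\in\mathcal U$.

Let $h$ be the expected number of heavy steps. By (7) and (8),
$$0\le\mathbb E\operatorname{tr}\mathbf B_R^{-q}\le n-\sigma2^qh .$$
By the chain rule, $\xi$ has entropy $R-h$ bits. Hence $\log_2|\mathcal U|\ge R-h\ge R-n/(\sigma2^q)$. ∎

### 5.1 Proof of Theorem 8

**Upper bound.** Let $j=\lceil C_0n/(m\varepsilon^2)\rceil$, and let $R$ be the power of two in $[2j/\delta,4j/\delta)$. Apply Lemma 2 with $b=m$ and $\eta=\varepsilon$. Seed $t$ queries $\mathbf X_t$ and outputs $\operatorname{tr}(\mathbf A\mathbf M_t)$. Fewer than $2j\le\delta R$ seeds fail.

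**Reductions for the lower bound.** For $\varepsilon>1/8000$ the claim follows from Theorem 7, so assume $\varepsilon\le1/8000$.

Keeping only $\lceil3\delta R\rceil$ of the seeds gives an $(\varepsilon,\frac13)$-estimator. Since $\delta R\ge1$, it has at most $4\delta R$ seeds. It therefore suffices to treat $\delta=\frac13$.

Put $\Delta=mR/n$, which is at least $1$ by Theorem 7. Let $\mathbf P_s$ be the projection onto an $m$-dimensional subspace that contains the queries of seed $s$. Set
$$\sigma=200\varepsilon\le\tfrac1{40},\qquad q=\lceil\log_2(800m/\sigma)\rceil,\qquad\tau=2(q+1)\sigma^2 .$$
The claim follows once we show that $\Delta\tau>1$. Suppose instead that $\Delta\tau\le1$.

**The hard distribution.** Draw $\xi$ uniformly from the set $\mathcal U$ of Lemma 9. Independently, draw $\theta$ uniformly from $\{2\sigma,4\sigma,\dots,40\sigma\}$. Define the PSD matrix
$$\mathbf A(\theta,\xi)=(1+\theta)\mathbf I+\sum_{s=1}^R(\tau+\sigma\xi_s)\mathbf P_s .$$
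Let $\beta_s=\mathbb E\,\xi_s$, and let $\bar\beta$ be the average of the $\beta_s$. Changing a sign from $-1$ to $+1$ never leaves $\mathcal U$. It follows that $\beta_s\ge0$, and that flipping $\xi_s$ leaves $\mathcal U$ with probability exactly $\beta_s$.

The entropy of $\xi_s$ is at most $1-\beta_s^2/2$ bits. Subadditivity of entropy and Lemma 9 give
$$\frac12\sum_s\beta_s^2\le\frac n{\sigma2^q}\le\frac R{800\Delta},\qquad\text{so}\qquad\bar\beta\le\frac1{20\sqrt\Delta}\le\frac1{20}.$$
Since $\theta\le1$ and $\sigma^2\Delta\le\tau\Delta\le1$,
$$\mathbb E\operatorname{tr}\mathbf A\le2n+n\Delta(\tau+\sigma\bar\beta)\le4n .$$
By Markov's inequality, $\Pr[\operatorname{tr}\mathbf A>80n]\le\frac1{20}$.

**Indistinguishable pairs.** Fix a seed $s$. For $\xi_s=+1$, let $\xi'$ be $\xi$ with its $s$-th sign flipped. Pair $(\theta,\xi)$ with $(\theta+2\sigma,\xi')$ whenever both points lie in the sample space. The unpaired points have probability at most $\beta_s+\frac1{20}$.

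Discard every pair in which one of the traces exceeds $80n$. This removes probability at most $\frac2{20}$. In each remaining pair,
$$\mathbf A(\theta+2\sigma,\xi')-\mathbf A(\theta,\xi)=2\sigma(\mathbf I-\mathbf P_s).$$
Seed $s$ thus receives the same answers on both matrices. Their traces differ by $2\sigma(n-m)\ge200\varepsilon n$, while the two permitted errors add up to at most $160\varepsilon n$. So seed $s$ fails on at least one of the two.

The points of a pair are equally likely. Averaging over $s$, a uniformly random seed fails on $\mathbf A(\theta,\xi)$ with probability at least
$$\tfrac12\big(1-\bar\beta-\tfrac3{20}\big)\ge\tfrac25>\tfrac13 .$$
This contradicts the guarantee of the estimator. ∎

**Corollary 10 (Separations).** *Let $\delta=\frac13$ and let $n$ be large.*

1. *For $m=\lfloor n/2\rfloor$ and $\varepsilon=Cn^{-1/4}$, two rounds need $O(1)$ random bits. One round needs at least $\frac12\log_2n-\log_2\log_2n-O(1)$.*
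2. *For $\varepsilon=n^{-1/12}$, there is a budget of random bits with which two rounds need $O(n^{5/6}\log n)$ queries, while one round needs more than $n/2$.*

*Proof.* Part 1 follows by substitution in Theorems 6 and 8. For part 2, Theorem 8 shows that one round of at most $n/2$ queries requires $cn^{1/6}/\log n$ seeds. Theorem 6 with $m=\lceil C'n^{5/6}\log n\rceil$ uses fewer seeds than this when $C'$ is large. ∎

## 6 Conclusion

For non-adaptive trace estimation, accuracy $\varepsilon$ costs about $2\log_2(1/\varepsilon)$ random bits at a fixed number of queries. With Hutchinson's budget $m=\Theta(\varepsilon^{-2})$, constant $\delta$ and $n=d^p$, the least possible number of bits is $p\log_2d$, up to an additive $\log_2\log_2(1/\varepsilon)+O(1)$. With $m\ge Cn^{3/4}/\varepsilon$ queries, a second round removes the cost of accuracy, and further rounds save at most a constant number of bits.

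Three questions remain open. We do not know the adaptive bit count for $m$ below $n^{3/4}/\varepsilon$, and in particular whether adaptivity helps when $m$ is independent of $n$. We do not know whether the factor $\log(m/\varepsilon)$ in Theorem 8 can be removed, as it can for samplers. Finally, it would be useful to have an explicit version of the tournament estimator that runs in polynomial time.

## Appendix A: Analysis of Samplers

A *sampler* with $R$ seeds reads at most $m$ entries of $\mathbf x\in[0,1]^n$ and outputs a number. It is an *$(\varepsilon,\delta)$-sampler* if, for every $\mathbf x$, at most $\delta R$ seeds miss the mean $\frac1n\sum_ix_i$ by more than $\varepsilon$. Its *entropy loss* is $\log_2(\delta Rm/n)$.

**Theorem 11 (Entropy loss of samplers).** *Let $m\le n/4$, let $\varepsilon$ be at most a small absolute constant, and put $\ell=\ln(1/\varepsilon)$.*

1. *Every $(\varepsilon,\delta)$-sampler has $R\ge cn\ell/(m\delta)$. If $m\ge Cn^{2/3}(\ell/\varepsilon)^{4/3}$ and $\ln(1/\delta)\le\varepsilon^{-2}$, some two-round sampler has $R\le Cn\ell/(m\delta)$.*
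2. *Every non-adaptive $(\varepsilon,\delta)$-sampler has $R\ge cn/(m\varepsilon^2\delta)$. If $m\ge C\varepsilon^{-2}\ln(1/\delta)$, some non-adaptive sampler has $R\le Cn/(m\varepsilon^2\delta)$.*

The lower bound in part 1 is the disperser bound of [16], and the upper bound in part 2 is the standard existence of extractors. We include their short proofs. The other two bounds are the new ones.

### A.1 Adaptive samplers

**Lower bound.** Let $G$ be the set of seeds that succeed on the constant input $\frac12$, and let $f=\lfloor\delta R\rfloor+1$. Then $f\le|G|$ and $f-1\le|G|/2$. Let $\pi_i$ be the fraction of $G$ that reads index $i$ on this input, so that $\sum_i\pi_i\le m$.

Draw $f$ distinct seeds from $G$ at random. None of them reads $i$ with probability at least $\max(1-2\pi_i,0)^f$. By convexity, the expected fraction of unread indices is at least $(1-2m/n)^f\ge e^{-4mf/n}$.

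If some draw left more than $4\varepsilon n$ indices unread, raising those entries to $1$ would make all $f$ seeds fail. Hence $f\ge\frac n{4m}\ln\frac1{4\varepsilon}\ge2$. This gives $\delta R\ge f/2$, as required, and also $\delta R\ge1$.

**Parameters for the upper bound.** Set
$$b=\Big\lfloor\frac m2\Big\rfloor,\qquad j=\Big\lceil\frac{2n}b\ln\frac{4e}\varepsilon\Big\rceil,\qquad\eta=\frac\varepsilon{2j},\qquad k=\Big\lceil\frac{6b}{n\eta^2}\Big\rceil,\qquad K=16^k .$$
Let $R$ be the power of two in $[2j/\delta,4j/\delta)$. We have $\eta\le b/n$, and therefore $n\eta^2\le\varepsilon b$. Moreover,
$$k=\Theta\Big(\frac{n\ell^2}{\varepsilon^2m}\Big),\qquad\frac{n\eta^2}k=\Theta\Big(\frac{\varepsilon^4m^3}{n^2\ell^4}\Big),\qquad j\ln\frac1\delta=O(k).$$
For large $C$, the assumption on $m$ thus gives
$$\varepsilon b\ge n\eta^2\ge12\ln\Big(8RK\binom Rj\Big).\tag{9}$$

**First-round sets.** Let each $X_t$, for $t\in[R]$, consist of $b$ independent uniform indices. Put $u=\lceil\varepsilon n/4\rceil$. The probability that some $j$ of these sets leave $u$ indices uncovered is at most
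$$\binom Rj\Big(\frac{4e}\varepsilon\Big)^ue^{-jbu/n}\le\binom Rje^{-jbu/(2n)}\le\binom Rje^{-\varepsilon b/8}<1 .$$
Fix sets for which this does not happen. For each $j$-element $T\subseteq[R]$, partition $[n]$ into pieces $Z_{t,T}\subseteq X_t$, for $t\in T$, and a remainder $U_T$ with $|U_T|<\varepsilon n/4$.

**Candidate samples.** Let each $Y_o$, for $o\in[K]$, be a sequence of $b$ independent uniform indices. Define
$$e_o(\mathbf x)=\frac1b\sum_{i\in Y_o}x_i-\frac1n\sum_{i=1}^nx_i .$$
Write $\mathbf x_Z$ for $\mathbf x$ with the entries outside $Z$ set to zero. We require two properties.

(i) Every $Y_o$ has at most $\varepsilon b/2$ entries in every $U_T$. This implies $|e_o(\mathbf x_{U_T})|\le\varepsilon/2$.

(ii) For all $t$, all $\mathbf x\in[0,1]^n$, all distinct $o_1,\dots,o_k$, all $T_1,\dots,T_k$ containing $t$, and all signs $\omega_i$,
$$\frac1k\sum_{i=1}^k\omega_i\,e_{o_i}(\mathbf x_{Z_{t,T_i}})\le\eta .$$

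By a Chernoff bound and (9), property (i) fails with probability at most $K\binom Rje^{-\varepsilon b/12}\le\frac18$.

The left side of (ii) is linear in the entries of $\mathbf x$ indexed by $X_t$, so it suffices to check at most $2^b$ Boolean vectors. For each of them, it is an average of $kb$ independent centered variables that are bounded by $1$ and have variance at most $b/n$. Since $\eta\le b/n$, Bernstein's inequality bounds the probability of one violation by $e^{-kn\eta^2/3}$. Using $2^b\le e^{kn\eta^2/6}$ and (9), property (ii) fails with probability at most
$$R\,2^b\Big(2K\binom Rj\Big)^ke^{-kn\eta^2/3}\le\Big(2RK\binom Rje^{-n\eta^2/6}\Big)^k\le\frac14 .$$
Fix samples with both properties.

**The sampler.** Seed $t$ reads $X_t$ and forms the list
$$L_t=\{o:\ |e_o(\mathbf x_{Z_{t,T}})|>\eta\text{ for some }T\ni t\}.$$
By (ii), $|L_t|<k$. The seed selects the first vertex $o_t$ that beats all of $L_t$ in the tournament of Lemma 3. It outputs the average of $\mathbf x$ over $Y_{o_t}$.

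If $o$ is missing from the lists of all seeds in a $j$-element set $T$, then $|e_o(\mathbf x)|\le\varepsilon/2+j\eta=\varepsilon$. By Lemma 4, fewer than $2j\le\delta R$ seeds fail. ∎

### A.2 Non-adaptive samplers

**Lower bound.** Since $\delta R\ge1$, we may assume $\delta=\frac13$ as in Section 5.1. Let $V_s$ be the set read by seed $s$. Put $\Delta=mR/n$ and $\sigma=3\varepsilon$, and suppose that $64\sigma^2\Delta\le\frac1{20}$.

Draw $\xi$ uniformly from $\{\pm1\}^R$ and, independently, $\theta$ uniformly from $\{2\sigma,4\sigma,\dots,40\sigma\}$. Let
$$w_i=\sigma\sum_{s:\,i\in V_s}\xi_s ,$$
and let $x_i$ be the point of $[0,1]$ nearest to $\frac12+\theta+w_i$.

Call $\xi$ *exceptional* if $|w_i|>\frac14$ for more than $n/4$ indices. Since $\mathbb E\sum_iw_i^2\le\sigma^2\Delta n$, this has probability at most $64\sigma^2\Delta\le\frac1{20}$.

For a seed $s$, pair $(\theta,\xi)$ with $(\theta+2\sigma,\xi')$ as in Section 5.1, and discard the pairs in which $\xi$ is exceptional. The remaining pairs have probability at least $\frac{17}{20}$.

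Within such a pair, the entries in $V_s$ agree and no entry decreases. For $42\sigma\le\frac14$, at least $n-m-n/4\ge n/2$ entries increase by $2\sigma$. The two means therefore differ by at least $\sigma>2\varepsilon$, and seed $s$ fails on one of the two inputs.

Every seed thus fails with probability at least $\frac{17}{40}>\frac13$, a contradiction. Hence $\Delta=\Omega(\varepsilon^{-2})$.

**Upper bound.** Let $j=\lceil n/(m\varepsilon^2)\rceil$, and let $R$ be the power of two in $[2j/\delta,4j/\delta)$. Give each seed $m$ independent uniform indices, and let it output the average of those entries.

By Hoeffding's inequality, the probability that the pooled average of some $j$ seeds errs by more than $\varepsilon$ on some Boolean input is at most $2^{n+1}(4e/\delta)^je^{-2jm\varepsilon^2}<1$. Fix indices for which this does not happen. By convexity, it happens for no $\mathbf x\in[0,1]^n$. As in Lemma 2, fewer than $2j\le\delta R$ seeds fail. ∎

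## References

[1] D. Girard. Un algorithme simple et rapide pour la validation croisée généralisée sur des problèmes de grande taille. Technical report, IMAG, 1987.

[2] M. F. Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Comm. Statist. Simulation Comput.*, 1989.

[3] H. Avron and S. Toledo. Randomized algorithms for estimating the trace of an implicit symmetric positive semi-definite matrix. *J. ACM*, 2011.

[4] F. Roosta-Khorasani and U. Ascher. Improved bounds on sample size for implicit matrix trace estimators. *Found. Comput. Math.*, 2015.

[5] R. A. Meyer and H. Avron. Hutchinson's estimator is bad at Kronecker-trace-estimation. arXiv:2309.04952.

[6] M. A. Khan, R. Pratap and A. Sharma. Accurate trace estimation with fewer random bits via Recursive TensorSketch. arXiv:2609.18577, 2026.

[7] T. D. Ahle, M. Kapralov, J. B. T. Knudsen, R. Pagh, A. Velingker, D. P. Woodruff and A. Zandieh. Oblivious sketching of high-degree polynomial kernels. *SODA*, 2020.

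[8] R. A. Meyer, C. Musco, C. Musco and D. P. Woodruff. Hutch++: Optimal stochastic trace estimation. *SOSA*, 2021.

[9] S. Jiang, H. Pham, D. P. Woodruff and Q. Zhang. Optimal sketching for trace estimation. *NeurIPS*, 2021.

[10] N. Alon, Y. Matias and M. Szegedy. The space complexity of approximating the frequency moments. *J. Comput. System Sci.*, 1999.

[11] M. Bellare, O. Goldreich and S. Goldwasser. Randomness in interactive proofs. *Comput. Complexity*, 1993.

[12] O. Goldreich. A sample of samplers: A computational perspective on sampling. In *Studies in Complexity and Cryptography*, Springer, 2011.

[13] Z. Xun and D. Zuckerman. Near-optimal averaging samplers and matrix samplers. arXiv:2411.10870.

[14] R. Canetti, G. Even and O. Goldreich. Lower bounds for sampling algorithms for estimating the average. *Inform. Process. Lett.*, 1995.

[15] D. Zuckerman. Randomness-optimal oblivious sampling. *Random Structures Algorithms*, 1997.

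[16] J. Radhakrishnan and A. Ta-Shma. Bounds for dispersers, extractors, and depth-two superconcentrators. *SIAM J. Discrete Math.*, 2000.

[17] M. Fickus and D. G. Mixon. Numerically erasure-robust frames. *Linear Algebra Appl.*, 2012.

[18] O. Fawzi, P. Hayden and P. Sen. From low-distortion norm embeddings to explicit uncertainty relations and efficient information locking. *J. ACM*, 2013.

[19] P. Erdős. On a problem in graph theory. *Math. Gazette*, 1963.

[20] S. Butler, M. T. Hajiaghayi, R. D. Kleinberg and T. Leighton. Hat guessing games. *SIAM J. Discrete Math.*, 2008.

[21] J. Batson, D. A. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.

[22] Z. Allen-Zhu, Z. Liao and L. Orecchia. Spectral sparsification and regret minimization beyond matrix multiplicative updates. *STOC*, 2015.

[23] Y. T. Lee and H. Sun. Constructing linear-sized spectral sparsification in almost-linear time. *FOCS*, 2015.

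[24] V. Reis and T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. *SODA*, 2020.

[25] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
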